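# A THEOREM OF THE MAXIMUM WITH SHARP BOUNDS ON THE VARIATION OF THE OPTIMAL CHOICE

Claude

*Autonomous unpublished manuscript*

We strengthen the conclusion of the generalized Theorem of the Maximum (Ausubel and Deneckere, 1990) at almost every vector of prices placed on bounded characteristics of the choice. The objective may be discontinuous. Suppose that the optimal value is Lipschitz in the parameter, uniformly in prices. On a σ-compact parameter space of finite Hausdorff dimension, the optimal characteristics are then unique and continuous off a set of codimension at least one. On a compact interval, they have finite $\psi$-variation for any nondecreasing gauge $\psi$ with $\int_0^1\psi(r)^2r^{-5}\,dr<\infty$. The latter conclusion fails for every other gauge, even for Lipschitz objectives that are concave in the choice.

## 1. Introduction.

A model of choice is useful largely for what it says about the response of behavior to circumstances. We want to know how a firm's output reacts as demand shifts, or how investment reacts as capital accumulates. With fixed costs or indivisibilities the response will sometimes jump, and it matters whether jumps are rare and whether behavior between them is orderly.

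The usual starting point is the maximum theorem of Berge (1963). Building on Leininger (1984), Ausubel and Deneckere extended it to discontinuous objectives. Write $M(\lambda)$ for the maximum of $f(\cdot,\lambda)$ on $\gamma(\lambda)$, and $m(\lambda)$ for the set of maximizers.

**Generalized Theorem of the Maximum** (Ausubel and Deneckere, 1990, Theorem 2): *Consider a u.h.c. correspondence $\gamma$, with nonempty compact values, from a topological space $\Lambda$ to a regular space $X$. If $f:X\times\Lambda\to\mathbb R$ is u.s.c. and $\Pi(\lambda)=\{y: y\le f(x,\lambda)\text{ for some }x\in\gamma(\lambda)\}$ is l.h.c., then $M$ is continuous and $m$ is u.h.c.*

Upper hemicontinuity permits very erratic behavior, and for a single problem a Lipschitz objective does not help. Any u.h.c. correspondence from $[0,1]$ to $[0,1]$ with nonempty compact values is the optimal choice for a Lipschitz objective, namely minus the distance to its graph. (See Komiya, 1997, for finer inverse theorems.)

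Matters change when the choice carries a price. Suppose that an agent may accept a payment $p$ for a task that costs $h(\lambda)$, where $h$ is Lipschitz on $[0,1]$. At a particular $p$ she may change her decision infinitely often as $\lambda$ rises. At almost every $p$, however, she changes it finitely often, by Banach's (1925) indicatrix theorem. We ask what survives of this observation when the choice set and the objective are arbitrary.

Much of the work since 1990 weakens the hypotheses under which $M$ is continuous and $m$ is u.h.c. (Tian and Zhou, 1995; Feinberg, Kasyanov and Voorneveld, 2014), or studies convergence of $M$ and $m$ (Cotrina, Fierro and López, 2026). Two other lines of work are closer to ours.

One concerns generic behavior. Topalova and Zlateva (2024) show, for uniformly epi-continuous families on complete metric spaces with separable parameter space, that a generic perturbation makes the optimizer unique and continuous on a dense $G_\delta$ set of parameters. Cox (2020) gives conditions for almost sure uniqueness without convexity. Bernard and Contreras (2008) bound the generic multiplicity of optimizers throughout a finite-dimensional affine family. Exceptional sets of lower dimension are known under convexity (Alberti, Ambrosio and Cannarsa, 1992) and for semi-algebraic correspondences (Daniilidis and Pang, 2011).

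The other line bounds the mean distance between the optimizers of two problems under a random linear perturbation or, dually, between the gradients of two convex functions (Chazal, Cohen-Steiner and Mérigot, 2010; Agarwal, Gonen and Hazan, 2019; see also Carlier, Delalande and Mérigot, 2024). There the two problems are fixed before the perturbation is drawn.

We instead fix the prices and control the optimal choice at all parameters together. First, we bound the size of its discontinuities by the Hausdorff measure of the parameter space, computed in a metric for which the value is Lipschitz. Second, along a path on which the value moves a finite distance, uniformly in prices, we show that the optimal characteristics have finite $q$-variation for every $q>2$. Third, we identify exactly the gauges $\psi$ that can replace $r^q$. Quadratic variation can be infinite, and $r^2/(\log(1/r))^{\kappa}$ is admissible if and only if $\kappa>1/2$. Finally, we give a geometrical version for compact metric choice spaces. To our knowledge these results are new. They hold at almost every price, a qualification that the distance example shows to be unavoidable.

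The two main theorems are proved in Section 2, and the converse to the second in Section 3. Section 4 contains the geometrical version, and Section 5 an application.

## 2. The Main Theorems.

Let $X$ and $\Lambda$ be sets, let $\gamma:\Lambda\to X$ be a nonempty-valued correspondence, and let the real function $f(\cdot,\lambda)$ be bounded above on $\gamma(\lambda)$ for each $\lambda$. Fix finitely or countably many ***characteristics*** $\varphi_i:X\to[0,1]$ with $\sum_i\sup\varphi_i<\infty$. For a bounded set $X\subset\mathbb R^n$, the natural characteristics are the rescaled coordinates. A ***price vector*** $p=(p_i)$ lies in the product $P$ of copies of $[0,1]$, which carries the product topology and product Lebesgue measure. Define

$$M(\lambda,p)=\sup\Big\{f(x,\lambda)+\sum_ip_i\varphi_i(x):x\in\gamma(\lambda)\Big\},$$

and let $m(\lambda,p)$ be the possibly empty set of maximizers. The original problem is the case $p=0$. We have

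$$|M(\lambda,p)-M(\lambda,p')|\le\sum_i|p_i-p_i'|\sup\varphi_i. \tag{1}$$

The ***value distance*** between two parameters is

$$\rho(\lambda,\lambda')=\max_{p\in P}|M(\lambda,p)-M(\lambda',p)|.$$

This is the largest Hausdorff distance, over all prices, between the corresponding sets $\Pi$. If the hypotheses of Ausubel and Deneckere hold at every $p$, then (1) and the compactness of $P$ give $\rho(\lambda',\lambda)\to0$ as $\lambda'\to\lambda$.

Our method is to attach to each interval a threshold price, which must be crossed whenever an optimal characteristic crosses that interval. Thresholds play a similar role in the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), and counting crossings of intervals goes back to Doob's upcrossing inequality.

Fix $i$ and write $p=(p_i,z)$, where $z$ collects the other prices. For $a\in[0,1]$, let

$$v(a,\lambda,z)=\max_{q\in[0,1]}\{aq-M(\lambda,(q,z))\}.$$

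This function is convex in $a$ and continuous in $(a,z)$, and

$$|v(a,\lambda,z)-v(a,\lambda',z)|\le\rho(\lambda,\lambda'). \tag{2}$$

Since $v(a,\lambda,z)-p_ia\ge-M(\lambda,p)$ for all $a$, the set

$$A(\lambda,p)=\{a\in[0,1]:v(a,\lambda,z)-p_ia=-M(\lambda,p)\}$$

is a closed interval on which $v(\cdot,\lambda,z)$ is affine with slope $p_i$.

A ***dyadic interval*** is a set $I=[j2^{-k},(j+1)2^{-k}]\subset[0,1]$, where $j,k\ge0$ are integers. Let $h_I$ equal $-1$ on the left half of $I$, $+1$ on the right half, and $0$ elsewhere. For continuous $w$ on $[0,1]$, put $\partial_Iw=4|I|^{-2}\int wh_I$. If $w$ is affine on $I$, then $\partial_Iw$ is its slope. The ***threshold*** of $I$ is $\tau_I(\lambda,z)=\partial_Iv(\cdot,\lambda,z)$.

**Lemma 1:** *(a) $\varphi_i(m(\lambda,p))\subset A(\lambda,p)$.*

*(b) Let $a\in A(\lambda,p)$. If $a\le\min I$, then $p_i\le\tau_I(\lambda,z)$. If $a\ge\max I$, then $p_i\ge\tau_I(\lambda,z)$.*

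*(c) For continuous $w$, we have $|\partial_Iw|\le4\|w\|_\infty/|I|$ and $\sum_I|I|^3(\partial_Iw)^2\le16\|w\|_\infty^2$.*

**Proof:** (a) Let $x\in m(\lambda,p)$ and $a=\varphi_i(x)$. Since $x$ remains feasible when prices change, $M(\lambda,(q,z))\ge M(\lambda,p)+(q-p_i)a$. Hence $q=p_i$ attains the maximum defining $v(a,\lambda,z)$.

(b) The convex function $w(b)=v(b,\lambda,z)-p_ib$ is minimized at $a$. It is therefore nondecreasing on $I$ in the first case and nonincreasing on $I$ in the second. This determines the sign of $\partial_Iw=\tau_I(\lambda,z)-p_i$.

(c) The first bound is immediate. The second is Bessel's inequality for the orthonormal Haar functions $|I|^{-1/2}h_I$. Q.E.D.

We begin with discontinuities. When $\Lambda$ is a metric space, define the ***oscillation*** $\omega_i(\lambda,p)$ as the infimum, over neighborhoods $O$ of $\lambda$, of the diameter of $\bigcup_{\lambda'\in O}\varphi_i(m(\lambda',p))$. The empty set has diameter zero. Thus $\omega_i(\lambda,p)=0$ says that the optimal $i$th characteristic is unique and continuous at $\lambda$, insofar as maximizers exist.

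Let $\mathcal H^s$ be Hausdorff measure, defined through sums of $s$th powers of diameters with no normalizing constant, so that $\mathcal H^0$ is counting measure. Let $\int^*$ denote the infimum of the integrals of measurable majorants. We use Eilenberg's inequality (Federer, 1969, 2.10.25): if $g$ is a real $\ell$-Lipschitz function on a metric space $S$ and $s\ge1$, then

$$\int_{\mathbb R}^*\mathcal H^{s-1}(g^{-1}(q))\,dq\le\ell\,\mathcal H^s(S). \tag{3}$$

(To see this, cover $S$ by small sets $O_j$, note that $g(O_j)$ lies in an interval of length $\ell\operatorname{diam}O_j$, and apply Fatou's lemma as the covers become finer.)

**Theorem 1:** *Let $(\Lambda,d)$ be a σ-compact metric space with $\rho\le d$, and let $s\ge1$. Then, for every $i$,*

$$\int_P^*\int_\Lambda\omega_i(\lambda,p)^2\,d\mathcal H^{s-1}(\lambda)\,dp\le64\,\mathcal H^s(\Lambda). \tag{4}$$

*Consequently, for almost every $p$, the set $\{\lambda:\omega_i(\lambda,p)>0\text{ for some }i\}$ has σ-finite $\mathcal H^{s-1}$ measure if $\mathcal H^s(\Lambda)<\infty$, and is $\mathcal H^{s-1}$-null if $\mathcal H^s(\Lambda)=0$.*

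**Proof:** By (1) and (2), $M$ and $v$ are jointly continuous. Thus $A(\cdot,p)$ has a closed graph, and Lemma 1(a) gives $\omega_i(\lambda,p)\le|A(\lambda,p)|$.

Let $S_I$ be the set of pairs $(\lambda,z)$ for which $v(\cdot,\lambda,z)$ is affine on $I$ but on no dyadic interval strictly containing $I$. For given $(\lambda,z)$, such intervals have disjoint interiors. Therefore

$$\sum_I|I|\,\mathbf 1_{S_I}(\lambda,z)\le1. \tag{5}$$

Put $Z_I(p)=\{\lambda:(\lambda,z)\in S_I,\ \tau_I(\lambda,z)=p_i\}$.

Suppose that $\omega_i(\lambda,p)>0$. Every closed subinterval of $[0,1]$ of length $l>0$ contains a dyadic interval longer than $l/4$. Take such an interval inside $A(\lambda,p)$, and let $I$ be the largest dyadic interval containing it on which $v(\cdot,\lambda,z)$ is affine. The slope on $I$ is $p_i$, so $\lambda\in Z_I(p)$, and $\omega_i(\lambda,p)\le4|I|$. It follows that

$$\int_\Lambda\omega_i(\lambda,p)^2\,d\mathcal H^{s-1}(\lambda)\le16\sum_I|I|^2\,\mathcal H^{s-1}(Z_I(p)). \tag{6}$$

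The right side is Borel in $p$. Indeed, $\{(\lambda,p):\lambda\in Z_I(p)\}$ is a difference of closed sets, hence an increasing union of compact sets. For a compact set, the approximations to the Hausdorff measure of its $p$-section by open covers of a given fineness are u.s.c. in $p$.

By (2) and Lemma 1(c), $\tau_I(\cdot,z)$ is Lipschitz with constant $4/|I|$. Hence, for each $z$, (3) bounds the integral in $p_i$ of the right side of (6) by

$$64\sum_I|I|\,\mathcal H^s(\{\lambda:(\lambda,z)\in S_I\}).$$

By (5), this is at most $64\,\mathcal H^s(\Lambda)$. Integration in $z$ gives (4). The last assertion follows on considering the countably many sets $\{\lambda:\omega_i(\lambda,p)>1/k\}$. Q.E.D.

Three comments may clarify the theorem. First, if a metric $d_0$ is given and $\rho$ is continuous, then $d=d_0+\rho$ induces the same topology and dominates $\rho$. The substantive requirement is thus that $\Lambda$ be finite-dimensional in $d$. If its Hausdorff dimension is $s\ge1$, then for almost every $p$ the discontinuities have dimension at most $s-1$. If the dimension is below one, there are none.

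Second, when $\Lambda=[0,1]$ and $\rho(\lambda,\lambda')\le\ell|\lambda-\lambda'|$, the theorem says that the squared jumps have a finite sum, with mean at most $64\ell$.

Third, no smaller exponent can replace $2$ in (4). Let $\Lambda=[0,1]$, $\gamma\equiv X=\{0,1/n,\dots,1\}$, $\varphi(x)=x$, and

$$f(j/n,\lambda)=-\tfrac12(j/n)^2+(-1)^jh(\lambda),$$

where $h$ makes $2n^2$ passages at unit speed between $-1/(4n^2)$ and $1/(4n^2)$. Then $\rho(\lambda,\lambda')\le|\lambda-\lambda'|$. The choices $j/n$ and $(j+1)/n$ are both optimal at the price $(j+\frac12)/n+2n(-1)^jh(\lambda)$, which sweeps $[j/n,(j+1)/n]$ on each passage. With exponent $q$ and $s=1$, the left side of (4) is therefore at least $2n^{2-q}$.

Theorem 1 leaves open how much the choice moves between its jumps. To measure all of its movement, take $\Lambda=[0,1]$. A ***gauge*** is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The ***$\psi$-variation*** of a function $x(\cdot)$ is the supremum of $\sum_j\psi(|x(\lambda_j)-x(\lambda_{j-1})|)$ over finite sequences $\lambda_0<\dots<\lambda_n$. For $\psi(r)=r^q$ it is called the $q$-variation. Similarly, let

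$$V_{\psi,i}(p)=\sup\sum_{j=1}^n\psi\big(|\varphi_i(x_j)-\varphi_i(x_{j-1})|\big),$$

where the supremum is over all such sequences and all $x_j\in m(\lambda_j,p)$. The ***length*** of the family of problems is $L=\sup\sum_j\rho(\lambda_{j-1},\lambda_j)$. Finite length does not require continuity in $\lambda$.

**Theorem 2:** *Let $\Lambda=[0,1]$ and $L<\infty$. If the gauge $\psi$ satisfies*

$$\int_0^1\frac{\psi(r)^2}{r^5}\,dr<\infty, \tag{7}$$

*then $C_\psi=8\big(\sum_{k\ge0}16^k\psi(2^{2-k})^2\big)^{1/2}$ is finite and, for every $i$,*

$$\int_P^*V_{\psi,i}(p)\,dp\le C_\psi L.$$

*In particular, for almost every $p$, all the $V_{\psi,i}(p)$ are finite.*

**Proof:** Since $\psi$ is monotone, splitting the integral at powers of two shows that (7) is equivalent to $C_\psi<\infty$.

We first pass to arc length. Let $\sigma(\lambda)$ be the length of the family on $[0,\lambda]$, so that $\rho(\lambda,\lambda')\le|\sigma(\lambda)-\sigma(\lambda')|$. By (2), the formula $u_{\sigma(\lambda)}=v(\cdot,\lambda,\cdot)$ defines a 1-Lipschitz map from $\sigma([0,1])$ into the continuous functions of $(a,z)$, with the uniform norm. Extend it by continuity to the closure, and affinely across the remaining gaps. The result is a 1-Lipschitz map $t\mapsto u_t$ on $[0,L]$.

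Put $g_I(t,z)=\partial_Iu_t(\cdot,z)$. This function is jointly continuous and Lipschitz in $t$, and $g_I(\sigma(\lambda),z)=\tau_I(\lambda,z)$. Applying Lemma 1(c) to difference quotients of $u$ and using Fatou's lemma, we obtain, for each $z$,

$$\sum_I|I|^3\Big(\frac{\partial g_I}{\partial t}(t,z)\Big)^2\le16\quad\text{for almost every }t. \tag{8}$$

Let $N_I(p)$ be the number of $t\in[0,L]$ with $g_I(t,z)=p_i$. It is Borel, because each set $\{N_I\ge k\}$ is σ-compact. The set $Q$ of values that the monotone function $\sigma$ takes more than once is countable. We may therefore discard the null set of $p$ for which $p_i=g_I(t,z)$ for some $I$ and some $t\in Q$.

Fix any other $p$, a sequence $\lambda_0<\dots<\lambda_n$, and $x_j\in m(\lambda_j,p)$. Write $a_j=\varphi_i(x_j)$. Whenever $a_j\ne a_{j-1}$, assign to $j$ a dyadic interval $I$ lying between these two numbers with $4|I|\ge|a_j-a_{j-1}|$. By Lemma 1(a) and (b), $p_i$ lies weakly between $g_I(\sigma(\lambda_{j-1}),z)$ and $g_I(\sigma(\lambda_j),z)$. The interval $[\sigma(\lambda_{j-1}),\sigma(\lambda_j)]$ therefore contains a solution of $g_I(t,z)=p_i$, and it is nondegenerate by our choice of $p$. A point belongs to at most two of these intervals, so each $I$ is assigned at most $2N_I(p)$ times. Consequently

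$$V_{\psi,i}(p)\le2\sum_I\psi(4|I|)N_I(p).$$

Banach's indicatrix theorem states that the number of solutions of $g(t)=q$, integrated over $q$, equals the total variation of the continuous function $g$. For fixed $z$, the integral in $p_i$ of the last majorant is thus at most

$$2\int_0^L\sum_I\psi(4|I|)\Big|\frac{\partial g_I}{\partial t}\Big|\,dt\le8L\Big(\sum_I\psi(4|I|)^2|I|^{-3}\Big)^{1/2},$$

by (8) and the Cauchy–Schwarz inequality. There are $2^k$ dyadic intervals of length $2^{-k}$, so the right side equals $C_\psi L$. It remains to integrate in $z$. Q.E.D.

The dependence on $L$ cannot be improved. In the task example of the introduction, let $h:[0,1]\to[0,1]$ be any continuous function, and let $\varphi$ indicate acceptance. Then $L$ is the total variation of $h$. The decision changes between two parameters whenever $p$ lies strictly between their costs, so $\int^*V_\psi\,dp\ge\psi(1)L$. In particular, continuity of the objective cannot take the place of finite length in this bound.

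## 3. A Converse to the Theorem.

The exponent $2$ is also critical for martingales (Lépingle, 1976), and Brownian paths have finite variation in the gauge that equals $r^2/\log\log(1/r)$ near zero (Taylor, 1972). That gauge violates (7). We now show that (7) is nevertheless necessary, so optimal choices can be rougher than Brownian motion in this sense.

The objective will be concave and piecewise linear in $x$, with kinks that vibrate on many scales. A slowly increasing subsidy passes the optimal choice from one kink to the next. The vibrations on different scales make orthogonal contributions to the rate of change of the objective, while their contributions to the variation of the choice add up. We keep the rate of change bounded by the familiar device of stopping a martingale.

**Lemma 2:** *Let $\psi$ be a gauge that violates (7), and let $0<\epsilon<1$. There is a finite sum*

$$U(x,t)=\sum_\nu\mu^\nu\max\{x-y^\nu(t),0\},\qquad x\ge0,\ t\in[0,1],$$

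*with positive weights $\mu^\nu$ of total at most $\epsilon$ and continuous $y^\nu:[0,1]\to(0,1)$, such that:*

*(a) $U$ is 1-Lipschitz in $t$; and*

*(b) for all $p\in[0,1]$ outside a set of measure at most $\epsilon$, every function $x(t)$ that maximizes*

$$t\min\{x,1\}-x-U(x,t)+px \tag{9}$$

*over $x\ge0$ for each $t$ has $\psi$-variation at least $1/\epsilon$.*

**Proof:** Call the points $y^\nu(t)$ *kinks*, and call $t$ *time*. The function (9) is concave in $x$. Its one-sided derivatives show that $y\in(0,1)$ is the unique maximizer whenever

$$\text{weight of kinks in }[0,y)\;<\;p+t-1\;<\;\text{weight of kinks in }[0,y]. \tag{10}$$

*Step 1: Constants.* Put $\eta=\epsilon/40$ and $\theta(r)=\psi(r)/r^2$. Since (7) fails, $\sum_j\theta(2^{-j})^2=\infty$. Choose an integer $R$ with $2^{-R}\le\eta$. The series diverges along some residue class modulo $R$. Hence there are powers of two $r_1>\dots>r_n$ with $r_1\le\eta/16$, $r_{k+1}=2^{-R}r_k$, and

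$$\Theta=\Big(\sum_k\theta(r_k)^2\Big)^{1/2}\ge\frac{32}{\eta\epsilon}.$$

Let $\alpha_k$ be the least positive integer multiple of $8r_k$ that is at least $\eta\theta(r_k)/\Theta$. Then

$$\Big(\sum_k\alpha_k^2\Big)^{1/2}\le\eta+16r_1\le2\eta,\qquad\sum_k\alpha_k\theta(r_k)\ge\frac{32}\epsilon. \tag{11}$$

Generation $k$ will consist of $1/(4r_k)$ kinks, each of weight $\mu_k$. Starting from $T_0=1$, put $B_k=r_kT_{k-1}$ and $\mu_k=\alpha_kT_k/(2r_k)$, where $T_k$ is a power of two so small that $\mu_k/(4r_k)\le\eta2^{-k}B_k$. Then $\mu_k/T_k$ is an integer not less than $4$. Each term of the sequence $T_0,B_1,T_1,B_2,\dots$ is a power of two, at most half its predecessor. If $e_k$ denotes the total weight of generations later than $k$, we have

$$\mu_k\le\eta2^{-k}B_k,\qquad e_k\le\eta2^{-k}T_k. \tag{12}$$

In particular, the total weight $e_0$ is at most $\eta$.

*Step 2: The kinks.* Divide the choice interval $[0,1]$ into closed *$k$-cells* of length $8r_k$, and the time interval into closed *$k$-blocks* of length $B_k$. Let $U_k$ be the part of $U$ due to generation $k$. Write $w_k=\partial U_k/\partial t$ and $W_k=w_1+\dots+w_k$, with $W_0=0$. These derivatives are defined almost everywhere.

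We proceed by induction on $k$. A kink of generation $j$ will change velocity only at multiples of $T_j/2$, so all kinks of earlier generations have constant velocity during a $k$-block. For a $k$-cell $I$ and a $k$-block $J$, call $I\times J$ *clear* if no earlier kink lies in $I$ at any time in $J$. Now $W_{k-1}(x,t)$ is minus the sum of weight times velocity over the earlier kinks to the left of $x$. It is therefore constant on the interior of a clear rectangle. Call the rectangle *active* if it is clear and this constant has absolute value at most $1/2$.

Each $k$-cell $I$, with center $c$, receives two kinks. During $J$ they are located at

$$c\pm r_k\big(1+2\operatorname{dist}(t/T_k,\mathbb Z)\big)\ \text{ if }I\times J\text{ is active},\qquad c\pm r_k\ \text{ otherwise}.$$

Their paths are continuous, because $T_k$ divides $B_k$. They have disjoint ranges in the interior of $I$, and within each $k$-block they are periodic with period $T_k$.

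*Step 3: Proof of (a), and a count of active rectangles.* In an active rectangle the two kinks move in opposite directions at speed $2r_k/T_k=\alpha_k/\mu_k$. Thus $w_k=\pm\alpha_k$ between the two kinks of an active rectangle, and $w_k=0$ elsewhere. Since $\alpha_k\le1/2$, induction gives $|W_k|\le1$ almost everywhere. As $U$ is Lipschitz, (a) follows.

For each $x$, the integral of $w_k$ over a $k$-block is zero, because the kinks return to their initial positions. Since $W_{k-1}$ is constant on active rectangles, $w_k$ is orthogonal to $W_{k-1}$ in $L^2([0,1]^2)$. By (11), $\|W_k\|_2^2\le4\eta^2$ for every $k$. The clear but inactive rectangles of generation $k$ therefore have total area at most $16\eta^2\le\eta$.

For $k=1$ all rectangles are clear. For $k>1$ there are at most $1/(2r_{k-1})$ earlier kinks. During a $k$-block, one of generation $j$ travels at most $2r_jB_k/T_j<8r_k$, so it meets at most two $k$-cells. The rectangles that are not clear thus have area at most $8r_k/r_{k-1}\le8\eta$. We conclude that the active rectangles of each generation have total area at least $1-9\eta$.

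*Step 4: The prices at which a cell is visited.* Fix a $k$-cell $I$, with left endpoint $b$. For $j\le k$, let $G_j(t)$ be the weight of the generation-$j$ kinks in $[0,b)$, and put $G=G_1+\dots+G_k$. These are step functions. Because kinks stay inside their own cells, $G_k$ is constant, and any two values of $G_j$ differ by $l\mu_j$ for an integer $l$ with $|l|\le2$.

Call $t$ *good for $I$* if:

1. $t$ lies in a $k$-block $J$ with $I\times J$ active;
2. for each $j\le k$, the distance from $t$ to the endpoints of the $j$-blocks exceeds $3\mu_j$; and
3. for each $j<k$, $G_j$ is constant on $[t-e_j,t+e_j]$.

By (12), the second condition excludes measure at most $\sum_j6\mu_j/B_j\le6\eta$. The function $G_j$ can change only when a moving kink of generation $j$ is at $b$, which happens at most twice per period. The third condition therefore excludes a further measure of at most $\sum_j4e_j/T_j\le4\eta$.

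We claim that $\pi(t)=1-t+G(t)$ is one-to-one on the good times. Suppose that $t\ne t'$ are good and $\pi(t)=\pi(t')$. Then $t'-t=G(t')-G(t)$. Let $j<k$ be the least index with $G_j(t')\ne G_j(t)$. We can write

$$t'=t+\xi+l\mu_j,\qquad|\xi|\le e_j,\quad l\in\mathbb Z,\quad|l|\le2.$$

By the second condition, $t'$ and $t+\xi$ lie in the same $j$-block. They differ by a multiple of $T_j$, so $G_j(t')=G_j(t+\xi)$. By the third condition this equals $G_j(t)$, a contradiction.

Let $P_I$ be the image of the good times under $\pi$. Since $\pi$ is piecewise an isometry, $P_I$ has the same measure as the set of good times. Also $P_I\subset[0,1+\eta]$. Averaging over $k$-cells and using Step 3, we obtain

$$\sum_{k\text{-cells }I}|I|\cdot|P_I\cap[0,1]|\ge1-9\eta-10\eta-\eta=1-20\eta. \tag{13}$$

*Step 5: Proof of (b).* Let $p=\pi(t)\in P_I\cap[0,1]$, where $t$ is good for the $k$-cell $I$. Let $y(\cdot)$ be the left kink of $I$. For $e_k<\xi<\mu_k$, the time $t+\xi$ is in the same active block as $t$, and no earlier kink meets $I$ during that block. Hence the weight in $[0,y(t+\xi))$ is at most $G(t)+e_k$, while the weight in $[0,y(t+\xi)]$ is at least $G(t)+\mu_k$. Moreover, $p+(t+\xi)-1=G(t)+\xi$. By (10), $y(\cdot)$ is the unique maximizer throughout the window $(t+e_k,t+\mu_k)$.

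This window has length at least $\mu_k-T_k$. It therefore contains at least $2\mu_k/T_k-4\ge\mu_k/T_k$ intervals of the form $[lT_k/2,(l+1)T_k/2]$ with $l$ an integer. Across each of them the maximizer moves by $r_k$. The window thus contributes to the $\psi$-variation at least

$$\frac{\mu_k}{T_k}\psi(r_k)=\frac{|I|\,\alpha_k\theta(r_k)}{16}.$$

For a given $p$, the windows of different cells are disjoint. At a common time their left kinks would both be the unique maximizer, and so would coincide. This is impossible within one generation. Across generations it contradicts the clearness of the later rectangle.

Every maximizing function therefore has $\psi$-variation at least

$$Y(p)=\frac1{16}\sum_k\alpha_k\theta(r_k)\sum_{k\text{-cells }I}|I|\,\mathbf 1_{P_I}(p).$$

Put $\bar Y=\frac1{16}\sum_k\alpha_k\theta(r_k)$. Then $Y\le\bar Y$, and (13) gives $\int_0^1(\bar Y-Y)\,dp\le20\eta\bar Y$. By Markov's inequality, $Y\ge\bar Y/2$ outside a set of measure at most $40\eta=\epsilon$. Finally, $\bar Y/2\ge1/\epsilon$ by (11). Q.E.D.

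**Theorem 3:** *Let $\psi$ be any gauge that violates (7). Take $X=\Lambda=[0,1]$, $\gamma\equiv X$, and the single characteristic $\varphi(x)=x$. There is a jointly Lipschitz objective $f$, concave in $x$, such that, for almost every $p\in[0,1]$, every selection from $m(\cdot,p)$ has infinite $\psi$-variation.*

**Proof:** For $n\ge1$, let $\epsilon_n=2^{-n}$. The gauge $r\mapsto\psi(\epsilon_nr)$ also violates (7). Apply Lemma 2 to it, with $\epsilon=\epsilon_n$, to obtain $U^n$. For $x,t\in[0,1]$, define

$$f_n(x,t)=t\min\{x,\epsilon_n\}-x-\epsilon_nU^n(x/\epsilon_n,t).$$

This function is concave and 2-Lipschitz in $x$, is $2\epsilon_n$-Lipschitz in $t$, and satisfies $|f_n(x,t)+x|\le\epsilon_n$. The maximizers of (9) lie in $[0,1]$, and those of $f_n(x,t)+px$ are $\epsilon_n$ times them. Hence, outside a set of prices of measure at most $2^{-n}$, every selection of the latter has $\psi$-variation at least $2^n$.

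Divide the parameter interval $[\epsilon_n,2\epsilon_n]$ into thirds. On the first, let $f(\cdot,\lambda)$ pass affinely from $-x$ to $f_n(\cdot,0)$. On the second, let it run through $f_n(\cdot,t)$, $0\le t\le1$, at constant speed. On the third, let it return affinely to $-x$. Set $f(x,0)=-x$.

Then $f$ is concave and 2-Lipschitz in $x$, and 6-Lipschitz in $\lambda$. By the Borel–Cantelli lemma, almost every $p$ belongs to only finitely many of the exceptional sets. For such $p$, every selection has $\psi$-variation at least $2^n$ for all large $n$. Q.E.D.

This family has $L\le6$ and satisfies Berge's original hypotheses. Theorems 2 and 3 thus show that exactly the same gauges are admissible for Lipschitz concave objectives as for arbitrary families of finite length.

## 4. A Geometrical Version of the Theorems.

The value distance can be bounded without solving any optimization problem. Let $(X,d_X)$ be a compact metric space, and give $X\times\mathbb R$ the metric $d_X(x,x')+|y-y'|$. Following Ausubel and Deneckere, consider the subgraph

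$$E(\lambda)=\{(x,y):x\in\gamma(\lambda),\ y\le f(x,\lambda)\}.$$

Let $d_H(\lambda,\lambda')$ be the Hausdorff distance between $E(\lambda)$ and $E(\lambda')$. This distance allows discontinuities to slide. For example, if $f(\cdot,\lambda)$ is the indicator of $[0,\lambda]$ on $\gamma\equiv[0,1]$, then $d_H(\lambda,\lambda')\le|\lambda-\lambda'|$, although distinct objectives are at uniform distance one.

Call the characteristics ***complete*** if they separate the points of $X$ and their Lipschitz constants sum to at most one. Complete characteristics always exist, and they can be chosen to perturb the objective by at most any given $\epsilon\in(0,1]$. It suffices to take $\varphi_i=\epsilon2^{-i}\min\{1,d_X(\cdot,x^i)\}$, $i\ge1$, for a dense sequence $(x^i)$. If $X\subset\mathbb R^n$, we may instead take the ***linear characteristics*** $\varphi_i(x)=c\,(x_i-\min_{x'\in X}x'_i)$, for small $c>0$.

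**Theorem 4:** *Let $X$ be a compact metric space with complete characteristics, and let $(\Lambda,d)$ be a σ-compact metric space. Suppose that $\gamma$ has nonempty compact values, each $f(\cdot,\lambda)$ is u.s.c., and $d_H\le d$.*

*(a) For every $p$, $M(\cdot,p)$ is continuous and $m(\cdot,p)$ is nonempty-valued and u.h.c.*

*(b) If $s\ge1$ and $\mathcal H^s(\Lambda)<\infty$, then, for almost every $p$, $m(\cdot,p)$ is single-valued and continuous at every point outside a set of σ-finite $\mathcal H^{s-1}$ measure.*

*(c) Let $(\lambda_t)_{t\in[0,1]}$ be a path of finite $d$-length. For almost every $p$, the sets $m(\lambda_t,p)$ converge to a single point as $t$ approaches any $t_0$ strictly from the left, and likewise from the right.*

*(d) In (c), suppose that $X\subset\mathbb R^n$ has linear characteristics and that $\psi$ satisfies (7). Then, for almost every $p$, every selection from $t\mapsto m(\lambda_t,p)$ has finite $\psi$-variation in the Euclidean norm.*

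**Proof:** The value $M(\lambda,p)$ is the supremum over $E(\lambda)$ of the 1-Lipschitz function $y+\sum_ip_i\varphi_i(x)$. Hence $\rho\le d_H\le d$.

(a) Continuity of $M$ follows, and maximizers exist by upper semicontinuity. Let $\lambda_k\to\lambda$, $x_k\in m(\lambda_k,p)$ and $x_k\to x$. The points $(x_k,M(\lambda_k,p)-\sum_ip_i\varphi_i(x_k))$ belong to $E(\lambda_k)$, so their limit belongs to the closed set $E(\lambda)$. This means that $x\in m(\lambda,p)$. A correspondence with closed graph into a compact space is u.h.c.

(b) If all the $\omega_i(\lambda,p)$ vanish, then $m(\lambda,p)$ is a singleton, because the characteristics separate points. A nonempty-valued u.h.c. correspondence is continuous wherever it is single-valued. Now apply Theorem 1.

(c) Apply Theorem 2 along the path with $\psi(r)=r^3$, and fix $p$ at which all the $V_{\psi,i}(p)$ are finite. Suppose that the maximizers had two cluster points as $t\to t_0$ from one side. Some $\varphi_i$ separates these points. A monotone sequence of parameters along which maximizers approach them alternately would make $V_{\psi,i}(p)$ infinite. So there is only one cluster point, and compactness gives convergence.

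(d) We have $\psi(\|x-x'\|)\le\sum_i\psi\big(\sqrt n\,|\varphi_i(x)-\varphi_i(x')|/c\big)$. The gauge $r\mapsto\psi(\sqrt n\,r/c)$ satisfies (7), so Theorem 2 applies to it. Q.E.D.

Part (a) is the familiar conclusion, included for comparison. Theorem 3 of Ausubel and Deneckere obtains it by assuming continuity of the closed graph of $f(\cdot,\lambda)$ with its vertical gaps filled in. When $X$ is metric and $f$ is bounded below, this is continuity in the Hausdorff distance. The subgraph results from attaching a downward ray to every point of the filled graph, an operation that cannot increase Hausdorff distance.

Thus, for compact metric $X$, σ-compact metric $(\Lambda,d_0)$, and $f$ bounded below, their hypotheses imply the standing hypotheses of Theorem 4 with the equivalent metric $d=d_0+d_H$. Parts (b)–(d) then turn the rate at which the graph moves into additional conclusions. For instance, let $\Lambda\subset\mathbb R^k$ be compact and $d_H\le C\|\lambda-\lambda'\|^\beta$, with $0<\beta\le1$. Take the right side as $d$, and $s=k/\beta$. At almost every price, the exceptional parameters then have Euclidean Hausdorff dimension at most $k-\beta$.

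## 5. Conclusion.

We close with dynamic programming, which also motivated Ausubel and Deneckere. A firm with initial stock $x_0\in[0,1]$ solves

$$\max\ \sum_{t=0}^\infty\delta^t\big[u(x_t,x_{t+1})+p_tx_{t+1}\big]\quad\text{subject to }x_{t+1}\in\Gamma(x_t).$$

Here $0<\delta<1$ and $p_t\in[0,1]$. The correspondence $\Gamma:[0,1]\to[0,1]$ is nonempty-valued with closed graph, and $u$ is bounded and u.s.c., so optimal plans exist. Suppose there are positive constants $\ell$ and $\kappa<1/\delta$ such that, for all $x$, $x'$ and $y\in\Gamma(x)$, some $y'\in\Gamma(x')$ satisfies

$$|y'-y|\le\kappa|x'-x|,\qquad u(x',y')\ge u(x,y)-\ell|x'-x|.$$

This condition admits discontinuous payoffs. It holds with $\kappa=1$ if $\Gamma\equiv[0,1]$ and $u$ is a Lipschitz profit less a fixed cost paid whenever $y>x$. In that case, let $y'$ be the point of $[0,1]$ nearest to $y+x'-x$.

Regard the whole plan as the choice, $x_0$ as the parameter, and $\varphi_t=\delta^tx_{t+1}$ as the characteristics. Any plan from $x_0$ can be imitated from $x_0'$ with $|x_t'-x_t|\le\kappa^t|x_0'-x_0|$. Summing the losses gives

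$$\rho(x_0,x_0')\le\frac{\ell+\kappa}{1-\delta\kappa}\,|x_0-x_0'|.$$

Theorems 1 and 2 now apply. For almost every price sequence, the optimal plan is unique, and continuous in each coordinate, at all but countably many initial stocks. At each date, the optimal stock has square-summable jumps as a function of $x_0$, and finite $q$-variation for every $q>2$, however ties are broken. No concavity, differentiability or complementarity of the payoff is needed.
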